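# Weighted $L_\infty$ Regression with Few Peaks and Pits

Claude

*Autonomous unpublished manuscript*

## Abstract

Given data with positive weights on a connected graph or a triangulated closed manifold, we seek a regression of least $L_\infty$ error having at most $k$ local extrema. We determine how well this can be approximated in polynomial time, in terms of the ratio $\rho$ of the largest weight to the smallest. For continuous regressions on a closed surface, a near-linear time algorithm comes arbitrarily close to the factor $(1+\rho)/2$. For every fixed rational $\rho>1$, with $k$ part of the input, attaining any smaller factor is NP-hard. Thus the optimal topological simplification of Bauer, Lange and Wardetzky, which is the case $\rho=1$, becomes intractable as soon as the weights differ. In every other fixed dimension the optimal error can be found exactly in near-linear time. If the regression must be defined on the given vertices then the threshold is $1+\rho$, even for one peak and one pit on a triangulated sphere. If only peaks are limited then the problem can be solved exactly on every connected graph.

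**Keywords:** unimodal regression, $L_\infty$, minimax, topological simplification, hardness of approximation

## 1 Introduction

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices and $m$ edges, carrying real values $f$ and positive weights $w$. The *error* of a function $g$ on $V$ is
$$\max_{v\in V}\; w(v)\cdot|f(v)-g(v)|.$$
A *peak* of $g$ is a connected component of a set $\{g=t\}$ having no neighbor with a larger value. A *pit* is a peak of $-g$. The number of *extrema* is the number of peaks plus the number of pits, so it is at least 2. For example, on a path with values $(0,3,1,4,0)$ and unit weights, $(0,2,2,4,0)$ is a best fit with one peak. If the middle weight is raised to 3 then $(0,1.5,1.5,4,0)$ is one.

In isotonic regression the order constraints are given, while here they must be chosen along with the fit. Stout [10] found a best weighted fit with one peak on a tree in $\Theta(n\log n)$ time, and Agarwal, Phillips and Sadri [1] studied a least squares version. With two independent variables, limiting the peaks does not control the shape, since a surface with one peak can have any number of pits. Limiting both does: a Morse function with $k$ extrema on a closed surface of Euler characteristic $\chi$ has $2k-\chi$ critical points. Fitting under this constraint is known as topological simplification, and is used to remove noise from terrains and images [5, 12].

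For equal weights, Bauer, Lange and Wardetzky [2] solved this problem on surfaces, provided the mesh may be subdivided. They showed that the separate lower bounds for peaks and for pits can be met simultaneously, and noted that the same holds in higher dimensions. Gray, Kammer, Löffler and Silveira [7] allowed a different tolerance at each vertex of a fixed planar mesh. They minimized the number of peaks in $O(n\log n)$ time, and showed that the number of extrema is NP-hard to approximate within a factor of order $\log\log n$. Their hardness concerns fits on the given mesh, so it leaves open whether the theorem of [2] extends to measurements of unequal precision.

We show that it does not, unless P = NP, and determine exactly what is lost. Let $\rho=\max w/\min w$.

| Limit on | Regression | Factor in near-linear time | NP-hard below |
|---|---|---|---|
| peaks | on the vertices of a graph | $1$ | |
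| extrema | on the vertices of a graph | $1+\rho$ | $1+\rho$ |
| extrema | continuous, closed surface | $(1+\rho)/2$ | $(1+\rho)/2$ |
| extrema | continuous, closed manifold of fixed dimension $\ne2$ | $1$ | |

In the last two rows the regression produced may exceed the bound by an arbitrarily small amount. The hardness results are for fixed rational $\rho$. The one for surfaces needs $\rho>1$ and takes the limit $k$ as part of the input, though for $\rho\le5$ it holds already for $k=2$.

Dimension two is special for a simple reason. A peak is removed by joining it to higher ground with a ridge, and a pit by joining it to lower ground with a valley. On a line the two never compete, and in three dimensions they can pass each other. On a surface they may have to cross. A point of small weight can be raised for the ridge or lowered for the valley, but not both, and the points of large weight around it may permit neither.

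Section 2 gives definitions. Sections 3 and 4 give the algorithms for graphs and for manifolds. Section 5 proves that $(1+\rho)/2$ is best possible, and Section 6 treats one peak and one pit. Section 7 discusses what remains open.

## 2 Background

Let $r=1/w$, with extreme values $r_{\min}$ and $r_{\max}=\rho\,r_{\min}$. Times count arithmetic operations and comparisons.

A *hill* of $g$ is a component of a set $\{g>t\}$, and a *basin* is a component of a set $\{g<t\}$. Any two hills are nested or disjoint. On a graph the minimal hills are the peaks, so the number of peaks is the largest number of pairwise disjoint hills. For continuous functions we take this as the definition, and count pits in the same way using basins.

A *manifold* will mean a closed, connected combinatorial manifold $M$ of fixed dimension $d$. It has $N$ simplices, and $G$ is its graph of vertices and edges. Extend $f$ and $r$ linearly over each simplex. The error of a continuous function $g$ on $M$ is $\max_M|f-g|/r$.

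Suppose $g$ is linear on each simplex. Then its error is attained at a vertex. Further, $\{g>t\}$ deformation retracts onto the subcomplex spanned by the vertices it contains. Hence the error and the numbers of peaks and pits are the same on $M$ as on $G$.

For $k\ge2$, let $\mathrm{Mesh}_k$ be the infimum of the error over functions on $V$ with at most $k$ extrema. Let $\mathrm{Cont}_k$ be the infimum over continuous functions on $M$ with at most $k$ extrema. Thus $\mathrm{Cont}_k\le\mathrm{Mesh}_k$.

### 2.1 Windows, Ridges and Valleys

Fix $\epsilon\ge0$ and let $a=f-\epsilon r$ and $b=f+\epsilon r$. As in [10], $[a(v),b(v)]$ is the *window* at $v$. A function $g$ has error at most $\epsilon$ iff $a\le g\le b$. A *ridge* from $v$ is a walk starting at $v$ on which $b\ge a(v)$. A *valley* from $v$ is a walk starting at $v$ on which $a\le b(v)$.

The vertices reached by ridges from $v$ form the component $C(v)$ of $\{b\ge a(v)\}$ that contains $v$. These sets are nested or disjoint. Let $P(\epsilon)$ be the number of distinct minimal ones, and in each minimal one choose a vertex with largest $a$, called its *summit*. Summits have two properties.

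1. Every vertex $v$ has a ridge to a summit, because $C(v)$ contains a minimal set.
2. If a ridge from $v$ ends at a summit $s$ then $a(v)\le a(s)$.

For the second, $C(s)$ is contained in, and hence equal to, the minimal set from which $s$ was chosen. If $a(v)>a(s)$ then the ridge lies in $C(s)$, contradicting the choice of $s$.

Applying the same definitions to $-f$ gives a number $Q(\epsilon)$ and a set of *sinks*, with the corresponding properties for valleys.

## 3 Regression on Arbitrary Graphs

We begin with peaks alone. For a fixed $\epsilon$ this is essentially the problem solved in [7], and the minimal sets correspond to the mandatory maxima of Günther, Salmon and Tierny [8].

**Theorem 1** *Given positively weighted data on a connected graph and $k\ge1$, a function of least error among those with at most $k$ peaks can be found in $O(m\log^2n)$ time.*

**Lemma 2** *The fewest peaks of a function on $V$ with error at most $\epsilon$ is $P(\epsilon)$, and such a function can be found in $O(m\log n)$ time. On a manifold, no continuous function with error at most $\epsilon$ has fewer peaks.*

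*Proof:* Let $a\le g\le b$. For a summit $s$, take $t$ slightly below $a(s)$. The component of $\{g>t\}$ containing $s$ lies in a hill of $b$ whose vertex set is $C(s)$. For different summits these hills of $b$ are not nested, so they are disjoint. Thus $g$ has at least $P(\epsilon)$ peaks.

Conversely, choose a ridge from every vertex to a summit, and let
$$a'(x)=\max\{a(u): x\text{ is on the ridge from }u\}.\tag{1}$$
Then $a\le a'\le b$. If $a'(x)>t$ then $a'>t$ along the whole of some ridge through $x$. Hence every hill of $a'$ contains a summit, and $a'$ has at most $P(\epsilon)$ peaks.

To find the summits, sweep $t$ downward while maintaining the components of $\{b\ge t\}$. When $t=a(v)$, make $v$ a summit if its component does not have one yet. A widest path search from the summits then gives a rooted forest in which each path to a root maximizes the minimum of $b$. These paths are ridges, and (1) is evaluated in one pass from the leaves. $\square$

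For this forest, (1) is the smallest isotonic function through the windows, as constructed in [10].

*Proof of Theorem 1:* By Lemma 2, $P$ is nonincreasing. It depends only on which of the inequalities $b(x)\ge a(v)$ hold, and each holds on a closed ray of values of $\epsilon$. Therefore the least $\epsilon\ge0$ with $P(\epsilon)\le k$ is 0 or the abscissa of an intersection of two of the $2n$ lines $f(v)\pm\epsilon r(v)$. The intersection abscissa of any given rank can be selected in $O(n\log n)$ time [4]. Binary search on the rank uses $O(\log n)$ selections and evaluations of $P$. $\square$

### 3.1 Peaks and Pits Together

For $k\ge2$ define
$$\lambda_k=\min\{\epsilon\ge0: P(\epsilon)+Q(\epsilon)\le k\}.$$
The same search finds $\lambda_k$ in $O(m\log^2n)$ time. By Lemma 2 it is a lower bound on both $\mathrm{Mesh}_k$ and $\mathrm{Cont}_k$.

**Theorem 3** *Given positively weighted data on a connected graph and $k\ge2$, a function with at most $k$ extrema and error at most $(1+\rho)\lambda_k$ can be found in $O(m\log^2n)$ time. On a path or cycle, error $\lambda_k$ can be attained in the same time.*

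For $\rho=1$ this is the familiar factor 2 obtained by flattening peaks and filling pits [12].

Say that a ridge from $u$ and a valley from $v$ *conflict* if they share a vertex and $a(u)>b(v)$. By definition, they do not conflict if $u$ is on the valley or $v$ is on the ridge. All of our algorithms for extrema use the next lemma. Its last step, fitting a function between a floor with few peaks and a ceiling with few pits, appears in [7]. The formula we use for that step is morphological reconstruction [13].

**Lemma 4** *Suppose every vertex of a connected graph is given a ridge ending in a set $S^+$ and a valley ending in a set $S^-$, and there are no conflicts. Then some function through the windows has at most $|S^+|$ peaks and at most $|S^-|$ pits. If the ridges follow one rooted forest and the valleys follow another, it can be found in $O(m\log n)$ time.*

*Proof:* Define $a'$ by (1), and let $b'(x)$ be the minimum of $b(v)$ over those $v$ whose valley contains $x$. Since there are no conflicts, $a\le a'\le b'\le b$. As before, every hill of $a'$ meets $S^+$, and every basin of $b'$ meets $S^-$. Let
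$$g(x)=\max\;\min\{a'(x_0),\,b'(x_0),\dots,b'(x_j)\},$$
where the maximum is over all paths $x_0,\dots,x_j=x$. One widest path search computes $g$, and $a'\le g\le b'$.

If $g(x)>t$ then $g>t$ along a maximizing path, and $a'(x_0)>t$. So every hill of $g$ contains a hill of $a'$, and therefore meets $S^+$.

Now let $K$ be a component of $\{g<t\}$. If $K=V$ then it meets $S^-$. Otherwise some $x\in K$ has a neighbor $y$ with $g(y)\ge t$. Since $g(x)\ge\min\{g(y),b'(x)\}$, we have $b'(x)<t$. So $K$ contains a basin of $b'$, and again it meets $S^-$. $\square$

*Proof of Theorem 3:* Let $\epsilon=\lambda_k$, and take the forests of ridges to summits and of valleys to sinks. Their paths remain ridges and valleys when the windows are enlarged to $\epsilon'=(1+\rho)\epsilon$. If $x$ is on the ridge from $u$ then
$$f(x)\ge f(u)-\epsilon r(u)-\epsilon r(x)\ge f(u)-\epsilon'r(u).$$
Similarly, if $x$ is on the valley from $v$ then $f(x)\le f(v)+\epsilon'r(v)$. Hence the enlarged windows have no conflicts, and Lemma 4 applies.

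On a path or cycle no enlargement is needed. Suppose $a(u)>b(v)$. By property 2, both ends of the ridge from $u$ have $a>b(v)$, so neither is on the valley from $v$. Likewise neither end of the valley is on the ridge. Two simple paths in a path or cycle are disjoint unless one contains an end of the other. $\square$

## 4 Regression on Manifolds

One subdivision of the mesh gives ridges and valleys room to avoid each other.

**Theorem 5** *Given positively weighted data on a closed connected manifold of fixed dimension $d$, and $k\ge2$:*

- *a) if $d\ne2$ then $\mathrm{Cont}_k=\lambda_k$;*
- *b) if $d=2$ then $\lambda_k\le\mathrm{Cont}_k\le\frac{1+\rho}{2}\lambda_k$.*

*For any $\eta>0$, a piecewise linear function with at most $k$ extrema, whose error exceeds the upper bound by at most $\eta$, can be found in $O(N\log^2N)$ time.*

For $d=1$ this follows from Theorem 3, so let $d\ge2$. Let $B$ be the graph of the barycentric subdivision. Its nodes are the simplices of $M$, and two are adjacent if one contains the other. For each simplex $\sigma$ we will choose a vertex $\pi(\sigma)\in\sigma$ and copy its value and weight to $\sigma$.

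It suffices to fit the copied data on $B$. The subdivision point of $\sigma$ may be placed anywhere in its interior, so put it a fraction $\zeta$ of the way from $\pi(\sigma)$ to the centroid. A function on $B$ with error $\epsilon'$ for the copied data then extends linearly to one on $M$ with error at most
$$\frac{\epsilon'+\zeta(\max f-\min f)/r_{\min}}{1-\zeta}.$$
For small $\zeta$ this is at most $\epsilon'+\eta$.

We use two subgraphs of $B$. The *primal* graph $B_0$ consists of the simplices of dimensions 0 and 1. The *dual* graph $B_1$ consists of those of dimensions $d-1$ and $d$.

A path $v_0,\dots,v_j$ in $G$ can be *lifted* to $B_1$. Given $d$-simplices containing $v_0$ and $v_j$, there is a walk in $B_1$ between them in which every node contains some $v_i$. This holds because the $d$-simplices around $v_i$ are connected through faces containing $v_i$, and one of them contains the edge $v_iv_{i+1}$.

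*Observation:* Let $X$ and $Y$ be disjoint sets of nodes. If every ridge stays in $X$ after its first node, and every valley stays in $Y$ after its first node, then there are no conflicts.

Indeed, a shared node must be the first node of the ridge or of the valley. When such ridges to $S^+\subseteq X$ exist, a forest of them is found by a widest path search from $S^+$ that expands only nodes of $X$. The same holds for valleys. Since $B$ has size $O(N)$, the time bound will follow from Lemma 4.

Let $\epsilon=\lambda_k$. Let $S^-$ be the set of sinks in $G$, and let $S^+$ contain one $d$-simplex at each summit. Then $|S^+|+|S^-|\le k$.

*Proof of Theorem 5 a):* Let $d\ge3$, and let $\pi(\sigma)$ be a vertex of $\sigma$ with largest $b$. Fix $\sigma$ and let $v=\pi(\sigma)$.

Step from $\sigma$ to a $d$-simplex containing it, and then follow a lift of the ridge from $v$, ending in $S^+$. Every node on this walk contains a vertex with $b\ge a(v)$. By the choice of $\pi$, the walk is a ridge from $\sigma$ in $B$. For a valley from $\sigma$, step to $v$ and follow the valley from $v$ through $B_0$. Every node on it has the data of a vertex on that valley.

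Since $d-1\ge2$, the graphs $B_1$ and $B_0$ are disjoint. The observation and Lemma 4 give a function with error $\epsilon$. $\square$

On a surface, $B_0$ and $B_1$ share the edges of $M$, and each edge has to be given to one of them. We divide the edges by a tree and cotree [6], which also underlie the unweighted algorithm of [2].

```
ε = λ_k; find the summits and sinks
give each simplex the data of its vertex of largest value
T0 = minimum spanning tree of the vertices and edges
T1 = maximum spanning tree of the triangles and edges
enlarge the windows to ε' = (1+ρ)ε/2
choose ridges through T1 and valleys through T0
apply Lemma 4
```

Algorithm A: Regression with at most $k$ extrema on a closed surface

*Proof of Theorem 5 b):* Let $\pi(\sigma)$ be a vertex of $\sigma$ with largest $f$. Order the edges of $M$ by their copied values, breaking ties in a fixed way. For this order let $T_0$ be the minimum spanning tree of $G$, and let $T_1$ be the maximum spanning tree of the dual graph.

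These trees share no edge. Suppose $e$ is in both. Removing it from $T_0$ splits the vertices in two, and $e$ is the first edge of the resulting cut $K$. Removing it from $T_1$ splits the triangles in two, and $e$ is the last edge of the boundary $L$ between the parts. Every vertex has even degree in $L$, so $|K\cap L|$ is even. A second edge of $K\cap L$ would come both after and before $e$, which is impossible. Thus $T_0$ and $T_1$ occupy disjoint sets of nodes of $B$.

Fix $\sigma$, let $v=\pi(\sigma)$, and let $D=\epsilon(r(v)+r_{\max})$. The ratio $(x+r_{\max})/(x+r_{\min})$ is nonincreasing in $x$ and equals $(1+\rho)/2$ at $x=r_{\min}$. Hence, with $\epsilon'=(1+\rho)\epsilon/2$,
$$D\le\epsilon'(r(v)+r_{\min}).\tag{2}$$

On the ridge from $v$ in $G$, all values are at least $f(v)-D$. The same holds on a lift of it that starts at a triangle containing $\sigma$ and ends in $S^+$. Replace this lift by the path in $T_1$ with the same ends. That path maximizes the smallest edge value, and a triangle's value is at least the values of its edges. So every node $x$ on it has $f(x)\ge f(v)-D$, and (2) gives
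$$f(x)+\epsilon'r(x)\ge f(v)-\epsilon'r(v).$$
Preceded by $\sigma$, it is therefore a ridge for the enlarged windows.

On the valley from $v$, all values are at most $f(v)+D$. The path in $T_0$ with the same ends minimizes the largest edge value, and a vertex's value is at most the values of its edges. So its nodes obey the same bound. Preceded by $\sigma$, it is a valley for the enlarged windows, again by (2). The observation and Lemma 4 complete the proof. $\square$

## 5 Hardness on Surfaces

Algorithm A chooses its trees without looking at the weights. We now show that no polynomial time algorithm has a better guarantee, unless P = NP.

**Theorem 6** *Fix a rational $\rho>1$. Given $k$ and data on a triangulated sphere, with two distinct weights in ratio $\rho$, it is NP-hard to distinguish $\mathrm{Cont}_k\le1$ from $\mathrm{Cont}_k\ge(1+\rho)/2$.*

### 5.1 Drawings

Our instances come from a *drawing* of a red plane graph and a blue plane graph, which meet only where a red edge crosses a blue one. We call the vertices of these two graphs *nodes*.

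Expand nodes of large degree into trees. A plane graph of maximum degree 4 can be drawn along the lines of a grid of polynomial size, with the same embedding, in polynomial time [11]. Do this with the crossings treated as vertices, and scale so that nodes, bends and crossings have coordinates divisible by 10. Within a larger rectangle, split each unit square into four triangles at its center. Join the boundary of the rectangle to one extra vertex to obtain a sphere.

Each vertex of this mesh is a *crossing*, or is *red*, *blue* or *background*. Deleting the crossings cuts the drawing into red and blue *pieces*. The drawing is an induced subcomplex of the mesh, and each of its vertices has a background neighbor. If an induced subcomplex is removed from the sphere, then the vertices in each remaining region induce a connected subgraph.

**Lemma 7** *Let $\alpha,\theta>0$. Suppose $f+\theta r\le\alpha$ at all blue and background vertices, and $f-\theta r\ge-\alpha$ at all red and background vertices. For any continuous $g$ with error at most $\theta$, each crossing can be colored red or blue so that:*

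- *red nodes in the same component of $\{g>\alpha\}$ are joined in the red graph by a path using only red crossings;*
- *blue nodes in the same component of $\{g<-\alpha\}$ are joined in the blue graph by a path using only blue crossings.*

*Proof:* On a simplex with only blue and background vertices, $g\le\alpha$. Hence $\{g>\alpha\}$ lies in the set $U$ of points at $\ell_\infty$ distance less than 1 from the red graph.

Around each crossing take the closed square of side 4. The red edge passes through two opposite sides of it and the blue edge through the other two. Color the crossing red if $\{g>\alpha\}$ contains a path within the square joining the first pair of sides. Otherwise color it blue.

With the interiors of the squares removed, $U$ has one component for each red piece. A path in $U$ can go from one of these components to another only by traversing a square between the two sides met by the red edge. Components of the open set $\{g>\alpha\}$ are path connected, so the first claim follows.

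The same argument applies to blue. A path in $\{g<-\alpha\}$ joining the second pair of sides of a square meets every path in the square joining the first pair. So a crossing traversed in this way was colored blue. $\square$

This already shows that the upper bound in Theorem 5 b) is attained. Let one red edge cross one blue edge. Give the red, blue and background vertices $r=1$ and values $\rho+1$, $-\rho-1$ and $0$, respectively. Give the crossing $r=\rho$ and value 0. Fit $\rho$ on red, $-\rho$ on blue and 0 on the background. Fitting $\rho$ at the crossing leaves one peak, and fitting $-\rho$ leaves one pit, so $\lambda_2\le1$. On the other hand, Lemma 7 with $\alpha=\theta=(1+\rho)/2$ shows that $\mathrm{Cont}_2\ge(1+\rho)/2$.

### 5.2 The Reduction

We reduce from planar monotone 3-SAT, which de Berg and Khosravi [3] proved NP-complete. The variables lie on a horizontal line. Each clause has at most three literals, and is either all positive and placed above the line, or all negative and placed below it. The clauses are joined to their variables without crossings, and this layout is part of the input.

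A *gate* for such a formula is the following drawing. A red path runs along the line from a *start* node to an end node called a *tower*. At each variable it splits into an upper and a lower arc, which then rejoin. Between these arcs is a blue node called a *drain*. Each clause is a blue node with edges to the drains of its variables. Thus positive clauses cross upper arcs and negative clauses cross lower arcs.

A *route* is a simple red path from the start to the tower. It encodes the assignment in which a variable is true iff its lower arc is used. A clause is satisfied iff one of its crossings is off the route.

A red piece between consecutive crossings on one arc is an *inner piece*. Inner pieces are the main difficulty. We give them the largest weight, so that valleys cannot cut through them. But then an inner piece that is high enough to carry the ridge cannot sink very far when it is off the route, and may remain as a peak. Giving it an exit to higher ground would also give the ridge a way around the gate. We therefore make its exit another copy of the gate, at a slightly lower level, and repeat until the background level is reached.

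*Proof of Theorem 6:* Let $\theta=(1+\rho)/2$, $Z=4\rho^2$ and $h_j=\max\{\rho-2j,0\}$. Let $J=\lceil\rho/2\rceil-1$, so that $h_J>0=h_{J+1}$.

Begin with one gate, of depth 0, and call its start the *source*. For $j=0,\dots,J-1$, attach a new gate of depth $j+1$ to every inner piece of every gate of depth $j$. The new gate is drawn in a face next to the piece. Its start is a point of the piece, and for assigning data this point belongs to the older gate. Finally, put an isolated red tower and an isolated blue drain in every face. Let $k$ be the total number of towers and drains. Since $J$ is fixed, the drawing has polynomial size. The data are:

| Vertex | $f$ | $r$ |
|---|---|---|
| tower | $Z$ | 1 |
| source | $\rho+1$ | 1 |
| other red vertex at depth $j$ | $(h_j+h_{j+1})/2$ | 1 |
| background | $0$ | 1 |
| crossing | $0$ | $\rho$ |
| drain | $-Z$ | 1 |
| other blue vertex | $-\rho-1$ | 1 |

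*Suppose the formula is satisfiable.* In every gate take the route of a satisfying assignment. Let $g=f$ on towers, drains and the background. On the other vertices of a gate of depth $j$, let
$$g=\begin{cases}h_j&\text{on the route, including its crossings,}\\ h_{j+1}&\text{on red vertices off the route,}\\ -\rho&\text{on blue vertices and on crossings off the route.}\end{cases}$$
Since $0\le h_j-h_{j+1}\le2$, the error is at most 1.

Every vertex has a nondecreasing path to a tower:

- A background vertex uses the isolated tower in its face.
- Any other vertex with $g\le0$ first steps to the background.
- A vertex on a route follows that route.
- A red vertex off the route, at depth $j<J$, lies in a piece that either meets the route or is an inner piece. In the second case it continues along the route of the attached gate, which has the same value $h_{j+1}$.

Every vertex also has a nonincreasing path to a drain. Vertices with $g\ge0$ go through the background. A blue piece that is not a clause's piece contains a drain, and each crossing off a route is adjacent to such a piece. Each clause's piece is adjacent to a crossing off the route, because the clause is satisfied.

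Thus every peak contains a tower and every pit contains a drain. Hence $\mathrm{Cont}_k\le\mathrm{Mesh}_k\le1$.

*Suppose a continuous $g$ has at most $k$ extrema and error less than $\theta$.* At a tower, $g>Z-\theta\ge3\rho^2$. On a simplex containing no tower,
$$g\le\max\{\rho+1+\theta,\;\theta\rho\}\le3\rho^2.$$
No two towers are adjacent, so they lie in different components of $\{g>3\rho^2\}$. Likewise the drains lie in different components of $\{g<-3\rho^2\}$. This accounts for all $k$ extrema. Therefore every component of $\{g>\theta\}$ contains a tower, and every component of $\{g<-\theta\}$ contains a drain.

Apply Lemma 7 with $\alpha=\theta$. At the source, $g>\rho+1-\theta=\theta$. So a simple red path, using only red crossings, leads from the source to the tower of some gate. That gate, together with its descendants, is attached to the rest of the drawing only at its start. The path therefore contains an entire route of that gate.

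At each clause node of this gate, $g<-\theta$. So the node is joined to a drain through blue crossings, and in particular one of its own crossings is blue. That crossing is off the route. Hence the route encodes a satisfying assignment. $\square$

## 6 One Peak and One Pit

The reduction above uses a large $k$. The closest analogue of unimodal regression is $k=2$, where every nonempty set $\{g>t\}$ or $\{g<t\}$ must be connected. This case is already hard.

**Theorem 8** *Fix a rational $\rho\ge1$. For data with weight ratio $\rho$ on a triangulated sphere with $n$ vertices, it is NP-hard to distinguish*

- *a) $\mathrm{Mesh}_2\le1$ from $\mathrm{Mesh}_k\ge1+\rho$, where $k=\lfloor n^{1-\delta}\rfloor$ and $0<\delta<1$ is fixed;*
- *b) $\mathrm{Cont}_2\le1$ from $\mathrm{Cont}_2\ge\theta$, for any fixed rational $\theta$ with $1<\theta\le(1+\rho)/2$ and $\theta^2+\theta\le2\rho+2$.*

Part a) shows that the factor in Theorem 3 is optimal, even for equal weights and even if many additional extrema are tolerated. For fixed windows it raises the inapproximability of the number of extrema from order $\log\log n$ [7] to $n^{1-\delta}$. The idea of using a partition into two connected subgraphs is from [7]. In part b) one may take $\theta=(1+\rho)/2$ whenever $1<\rho\le5$.

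A *corner* of a plane graph consists of a vertex, two consecutive edges at it, and the face between them. Suppose some edges and some corners are *banned*. A set of edges is *allowed* if it contains no banned edge and at most one edge of each banned corner.

**Lemma 9** *Let $\Gamma$ be a simple 2-connected plane graph with at least one banned edge and at most one banned corner at each vertex. It is NP-hard to decide whether $\Gamma$ has an allowed spanning tree.*

*Proof:* The Hamiltonian cycle problem is NP-complete for planar digraphs in which every vertex meets at most three arcs [9]. We may assume that every vertex has an entering and a leaving arc, and that the underlying graph is 2-connected. We may also assume that it is simple: if two arcs have the same ends, then the other arcs at those ends are forced, and one of the two can be discarded.

Some vertex $t$ has only one leaving arc, say $(t,s)$. Ban all arcs entering $s$. At each vertex with two entering arcs or two leaving arcs, ban the corner they form. The allowed spanning trees are then the directed Hamiltonian paths from $s$ to $t$. $\square$

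*Proof of Theorem 8 a):* Take the barycentric subdivision of $\Gamma$. Color the vertices of $\Gamma$ red, its faces and banned edges blue, and its other edges white. A banned corner with vertex $u$, edges $e,e'$ and face $F$ appears as a quadrilateral $u,e,F,e'$ with diagonal $uF$. Replace that diagonal by $ee'$, and insert a blue vertex $z$ adjacent to $u$, $e$ and $e'$. The result is a triangulated sphere.

The white vertices can be colored red or blue so that both colors are connected iff $\Gamma$ has an allowed spanning tree. Given such a tree, color its edges red and the others blue. The faces are then connected by the dual tree, and each $z$ has a blue neighbor. Conversely, if both colors are connected then the red edges connect $\Gamma$. They are allowed, because each $z$ needs a blue neighbor.

At least two of the four triangles around a banned edge are unchanged by the corner replacements. Each has one red and two blue vertices. Form a chain of $q$ copies of the sphere by gluing the second such triangle of each copy to the first of the next, matching colors and deleting their interiors. At each gluing, the shared vertices of either color form a nonempty clique. So for each color the numbers of components add, less one per gluing. Thus the chain can be colored with two components in all if $\Gamma$ has an allowed spanning tree. Otherwise every coloring has at least $q+2$.

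Give red and blue vertices $r=1$ and values $\rho+1$ and $-\rho-1$. Give white vertices $r=\rho$ and value 0. A coloring with two components yields a function $\pm\rho$ with two extrema and error 1. Conversely, if $g$ has error less than $1+\rho$ then it is positive on red and negative on blue. The sets $\{g>0\}$ and $\{g\le0\}$ then give a coloring, and each of its components contains an extremum. If one copy has $n_0$ vertices, taking $q=\lceil n_0^{1/\delta}\rceil$ makes $q\ge n^{1-\delta}$. $\square$

*Proof of Theorem 8 b):* Discard every banned corner that contains a banned edge, since it imposes no further condition. Draw $\Gamma$ in red, omitting its banned edges, and draw its whole dual in blue. In each banned corner put a blue node $z$ with two edges. Each crosses one of the corner's edges near the vertex and ends at the dual node of the face beyond. Call a red piece *inner* if it contains no vertex of $\Gamma$.

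Let $\alpha=\rho+1-\theta$. The hypotheses on $\theta$ say that $\alpha\ge\theta$ and $2\alpha\ge\theta(\theta-1)$. Hence the following data satisfy the conditions of Lemma 7.

| Vertex | $f$ | $r$ |
|---|---|---|
| in an inner piece | $\alpha$ | $\max\{1,\theta-1\}$ |
| other red vertex | $\rho+1$ | 1 |
| background | $\alpha-\theta$ | 1 |
| crossing | $0$ | $\rho$ |
| blue vertex | $-\rho-1$ | 1 |

Suppose $T$ is an allowed spanning tree. Let $g=\rho$ on $T$ and on all red pieces that are not inner. Let $g=-\rho$ on the blue vertices and at the crossings where dual edges meet edges outside $T$. For each $z$, also let $g=-\rho$ at exactly one of its crossings outside $T$. Everywhere else let $g=\alpha-\theta+1$, which lies in $[1,\rho)$.

The error is at most 1, since the inner pieces receive $\alpha\pm(\theta-1)$. Each of $\{g=\rho\}$ and $\{g=-\rho\}$ induces a tree, so each is connected and has a connected complement. Thus $g$ has one peak and one pit.

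Conversely, suppose a continuous $g$ has two extrema and error less than $\theta$. The vertices of $\Gamma$ lie in the connected set $\{g>\alpha\}$, and the blue nodes lie in the connected set $\{g<-\alpha\}$. By Lemma 7, the red edges all of whose crossings are red connect $\Gamma$. Each $z$ has a blue crossing, so this set of edges is allowed. It contains a spanning tree. $\square$

## 7 Final Comments

For continuous regressions on closed manifolds, limiting the number of extrema is hard only in dimension two, and only when the weights differ. On surfaces, subdividing the mesh improves the best polynomial time guarantee by exactly a factor of 2, from $1+\rho$ to $(1+\rho)/2$, unless P = NP. One barycentric subdivision is enough to obtain this.

The loss on surfaces comes from narrow windows lying inside wide ones. If, at $\epsilon=\lambda_k$, both $a$ and $b$ are nondecreasing functions of $f$, then the tree paths in Algorithm A are ridges and valleys without any enlargement. In that case $\mathrm{Cont}_k=\lambda_k$. This includes relative error for positive data, where $r=f$ and $\lambda_k\le1$.

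Some cases are not settled. For continuous regressions on the sphere with $k=2$ and $\rho>5$, Theorem 8 gives a lower bound that grows like $\sqrt{2\rho}$, while the upper bound remains $(1+\rho)/2$. The reduction in Theorem 6 is polynomial only for fixed $\rho$. We have also not treated continuous regressions on manifolds with boundary, nor limits on saddles in dimension three or more, where they are no longer determined by the extrema.
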